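# On the Parallel Subgradient Extragradient Rule: A Short Proof in Euclidean Space and a Counterexample in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang et al. (*Symmetry* 2021, Theorem 1) state that, under three conditions on the iterates, a parallel subgradient extragradient algorithm converges to a solution of a system of variational inequalities (SVI) with monotone Lipschitzian vector fields on a Hadamard manifold. In Euclidean space, we give a short proof that uses only one of the three conditions. We then show that no proof in the stated generality is possible. When vectors at different points are compared by parallel transport, the theorem is false in every hyperbolic space of dimension at least two. Finally, we recover its conclusion on every Hadamard manifold for a modified algorithm that agrees with the original one in Euclidean space. This last result assumes in addition that the iterates have a cluster point and that the constants of the SVI are the limiting step sizes.

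**Keywords:** parallel subgradient extragradient rule; Hadamard manifold; system of variational inequalities; monotone vector fields; counterexample

**MSC:** 47J20; 47J25; 53C20; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space, and let $F$ be a monotone Lipschitzian operator. The variational inequality problem (VIP) asks for $p\in C$ with $\langle Fp,u-p\rangle\ge0$ for all $u\in C$. In 1976, Korpelevich [1] proposed a method that projects twice onto $C$ in each iteration. In 2011, Censor et al. [2] showed that a half-space suffices for the second projection. Their rule passes from $x$ to $z$ by

$$
\begin{cases}
y=P_C(x-\mu Fx),\\
H=\{w:\langle x-\mu Fx-y,w-y\rangle\le0\},\\
z=P_H(x-\mu Fy).
\end{cases}
$$

In 2018, Yang et al. [3] supplied an adaptive choice of the step size $\mu$.

Now let $C$ be a nonempty closed convex set in a Hadamard manifold $\mathcal M$. For a vector field $A$, the VIP of Németh [4] asks for $p\in C$ with

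$$
\langle Ap,\exp_p^{-1}u\rangle\ge0\quad\forall u\in C. \tag{1}
$$

Extending a Hilbert space problem from [5], Ceng et al. [6] considered two vector fields $A_1,A_2$ and constants $\mu_1,\mu_2>0$. Their system of variational inequalities (SVI) asks for $(p,q)\in C\times C$ with

$$
\begin{cases}
\langle P_{p,q}(\exp_q^{-1}p+\mu_1A_1q),\exp_p^{-1}u\rangle\ge0&\forall u\in C,\\
\langle P_{q,p}(\exp_p^{-1}q+\mu_2A_2p),\exp_q^{-1}u\rangle\ge0&\forall u\in C.
\end{cases}\tag{2}
$$

Here $P_{p,q}$ is parallel transport along the geodesic from $q$ to $p$.

In 2021, Wang et al. [7] treated (2) by applying the rule of [3] to $A_2$ and $A_1$ in turn. Their formulas combine vectors based at different points. We interpret these formulas by parallel transport throughout, as we have done in (2). Our subject is their main result, [7, Theorem 1], recalled below as Statement A. We do not treat their second method, [7, Algorithm 3].

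We do not prove Statement A on all Hadamard manifolds, because it is false in that generality. We prove the following instead.

- In Euclidean space, Statement A holds, and two of its three conditions are unnecessary (Theorem 1).
- In constant negative curvature and dimension at least two, it fails, even with $C$ compact and all step sizes equal to the constants in (2) (Theorem 2).
- On any Hadamard manifold, it holds for a modified algorithm, provided that the iterates have a cluster point and $\mu_1,\mu_2$ are the limiting step sizes (Theorem 3).

The argument in [7], the only earlier one known to us, uses comparison triangles, two Fejér sequences and two cluster point arguments. Our proof of Theorem 1 uses one algebraic identity, one sequence and one cluster point. The one-step estimate comes from [2], the step size bound comes from [3], and the Fejér argument is classical. What we add is that the first condition of [7] leaves a positive term unused in that estimate. This term forces all the iterates together. The problem then becomes that of finding a common solution of two VIPs, for which an alternating method was studied in [8].

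Kristály et al. [9] showed that several other identities used in this literature hold only on flat manifolds, and Theorem 2 is in the same spirit. Extragradient methods that account for curvature appear in [10,11]. Our modified algorithm combines the tangent space correction of Zhang et al. [10] with an implicit first step of the kind used by Khammahawong et al. [12].

Section 2 collects the tools. Section 3 contains the algorithms and the three theorems.

## 2. Preliminaries

Throughout, $\mathcal M$ is a finite-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive curvature. Its distance is $d$, and its closed bounded sets are compact. Both $\exp_y^{-1}x$ and the isometry $P_{y,x}:T_x\mathcal M\to T_y\mathcal M$ depend continuously on $(x,y)$, and $P_{y,x}\exp_x^{-1}y=-\exp_y^{-1}x$.

We write $P_D(w)$ for a point of a closed set $D$ nearest to $w$. If $D$ is a nonempty closed convex set in a Euclidean space, then $P_D$ is nonexpansive, and $P_D(w)$ is the unique $y\in D$ with $\langle w-y,u-y\rangle\le0$ for all $u\in D$.

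**Proposition 1** (see [13]). *Let $x,y,u\in\mathcal M$.*

(i) *$\|\exp_y^{-1}x-\exp_y^{-1}u\|\le d(x,u)$.*

(ii) *The function $d^2(\cdot,u)$ is smooth and strictly convex. Its gradient at $y$ is $-2\exp_y^{-1}u$, and its Hessian at $u$ is twice the metric.*

The next result is needed only to show that the modified algorithm is well defined.

**Proposition 2** (see [4]). *VIP (1) has a solution if $C$ is nonempty, compact and convex and $A$ is continuous.*

The following is the estimate of [2], written for arbitrary vectors.

**Lemma 1.** *Let $x,y,g,g'$ lie in a Euclidean space. Put $H=\{w:\langle x-g-y,w-y\rangle\le0\}$ and $z=P_H(x-g')$. Then, for every $u\in H$,*

$$
\|x-u\|^2-\|z-u\|^2\ge\|x-y\|^2+\|y-z\|^2-2\langle g-g',z-y\rangle+2\langle g',y-u\rangle .
$$

**Proof.** The left side minus the right side equals

$$
2\langle x-g'-z,z-u\rangle+2\langle x-g-y,y-z\rangle .
$$

The first term is nonnegative because $z=P_H(x-g')$, and the second because $z\in H$. $\square$

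## 3. Algorithms and Convergence Criteria

We adopt the standing assumptions of [7] on the vector fields $A_1,A_2$.

**Hypothesis 1 (H1).** *SVI (2) has a nonempty solution set $\mathcal S$.*

**Hypothesis 2 (H2).** *Each $A_k$ is monotone: $\langle P_{y,x}A_kx-A_ky,\exp_y^{-1}x\rangle\ge0$ for all $x,y\in\mathcal M$.*

**Hypothesis 3 (H3).** *Each $A_k$ is Lipschitzian: $\|P_{y,x}A_kx-A_ky\|\le L_kd(x,y)$ for all $x,y\in\mathcal M$, with $L_k>0$.*

Let $Z$ be the set of points that solve (1) for both $A_1$ and $A_2$. Whatever $\mu_1,\mu_2$ are, $(u,u)\in\mathcal S$ if and only if $u\in Z$.

### 3.1. The Original Parallel Algorithm

The algorithm of [7] performs the same operation twice in each iteration. Given a vector field $A$ and $\lambda\in(0,1)$, a *half-step* from a point $x$ with step size $\mu>0$ computes

$$
\begin{cases}
y=P_C(\exp_x(-\mu Ax)),\\
v=\exp_y^{-1}x-\mu P_{y,x}Ax,\qquad H=\{w\in\mathcal M:\langle v,\exp_y^{-1}w\rangle\le0\},\\
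z=P_H(\exp_x(-\mu P_{x,y}Ay)).
\end{cases}\tag{3}
$$

Put $a=d(x,y)$, $b=d(y,z)$ and $e=2\langle P_{y,x}Ax-Ay,\exp_y^{-1}z\rangle$. The new step size is

$$
\mu^+=\begin{cases}\min\{\mu,\ \lambda(a^2+b^2)/e\}&\text{if }e>0,\\ \mu&\text{otherwise.}\end{cases}\tag{4}
$$

---

**Algorithm 1:** The algorithm of [7].

**Initialization:** Choose $x_0\in\mathcal M$, $\mu_{k,0}>0$ and $\lambda_k\in(0,1)$ for $k=1,2$. For $n\ge0$, perform the following steps.

**Step 1.** Apply (3) and (4) to $(A,\lambda,x,\mu)=(A_2,\lambda_2,x_n,\mu_{2,n})$. Set $(\tilde z_n,z_n,\mu_{2,n+1})=(y,z,\mu^+)$.

**Step 2.** Apply (3) and (4) to $(A,\lambda,x,\mu)=(A_1,\lambda_1,z_n,\mu_{1,n})$. Set $(y_n,x_{n+1},\mu_{1,n+1})=(y,z,\mu^+)$.

---

We have listed the operations in their order of evaluation and corrected a misplaced parenthesis in [7, (8)]. For each half-step, define

$$
\theta=\lambda\mu/\mu^+,\qquad R(u)=(1-\theta)a^2+2\mu\langle Au,\exp_u^{-1}y\rangle .
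$$

The subscript $k,n$ refers to the half-step that uses $A_k$ in iteration $n$, and we write $L=L_k$ in that half-step. In this notation, the main theorem of [7], with the conditions of [7, Lemma 10], reads as follows.

**Statement A** ([7, Theorem 1]). *The sequence $\{(x_n,z_n)\}$ of Algorithm 1 converges to a point of $\mathcal S$, provided that*

(C1) *$R_{2,n}(p)+R_{1,n}(p)\ge0$ for all $(p,q)\in\mathcal S$ and all large $n$;*

(C2) *$R_{2,n+1}(q)+R_{1,n}(q)\ge0$ for all $(p,q)\in\mathcal S$ and all large $n$;*

(C3) *$d(x_n,y_n)+d(z_n,\tilde z_n)\to0$.*

**Lemma 2** (cf. [3,7]). *For $k=1,2$, the sequence $\{\mu_{k,n}\}$ is nonincreasing with a limit $\bar\mu_k>0$, and $\theta_{k,n}\to\lambda_k$. In every half-step,*

$$
e\le2Lab\quad\text{and}\quad\mu e\le\theta(a^2+b^2).
$$

**Proof.** By (H3), $e\le2Lab\le L(a^2+b^2)$. Hence $\min\{\mu,\lambda/L\}\le\mu^+\le\mu$, which gives both limits. In either case of (4), we have $\mu^+e\le\lambda(a^2+b^2)$. $\square$

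**Theorem 1.** *Let $\mathcal M$ be a Euclidean space. Suppose that, for a single point $p\in C$, Algorithm 1 satisfies $R_{2,n}(p)+R_{1,n}(p)\ge0$ for all large $n$. Then $\{x_n\}$, $\{\tilde z_n\}$, $\{z_n\}$ and $\{y_n\}$ converge to the same point of $Z$. In particular, Statement A holds in Euclidean space, even without (C2) and (C3).*

**Proof.** In each half-step, $y=P_C(x-\mu Ax)$ implies $C\subset H$. Apply Lemma 1 with $g=\mu Ax$ and $g'=\mu Ay$. Since $\langle Ay,y-u\rangle\ge\langle Au,y-u\rangle$, we obtain

$$
\|x-u\|^2-\|z-u\|^2\ge R(u)+\delta\quad\forall u\in C,\qquad\text{where }\delta=\theta a^2+b^2-\mu e.
$$

Adding the two half-steps gives

$$
\|x_n-u\|^2-\|x_{n+1}-u\|^2\ge R_{2,n}(u)+R_{1,n}(u)+\delta_{2,n}+\delta_{1,n}\quad\forall u\in C. \tag{5}
$$

By Lemma 2,

$$
\delta\ge(1-\theta)b^2\quad\text{and}\quad\delta\ge\theta a^2-2\mu Lab. \tag{6}
$$

In particular, $\delta_{k,n}\ge0$ for large $n$.

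Take $u=p$ in (5). It follows that $\{x_n\}$ is bounded and $\delta_{k,n}\to0$. Since $\theta_{k,n}\to\lambda_k\in(0,1)$, the inequalities (6) give first $b_{k,n}\to0$ and then $a_{k,n}\to0$. Thus the mutual distances of $x_n,\tilde z_n,z_n,y_n$ tend to zero.

Let $u$ be a cluster point of $\{x_n\}$. Passing to the limit in the first line of (3) gives $u=P_C(u-\bar\mu_kA_ku)$ for $k=1,2$, so $u\in Z$. Therefore $R_{k,n}(u)\ge0$ for large $n$, and (5) shows that $\|x_n-u\|$ is eventually nonincreasing. Hence $x_n\to u$, and the other three sequences have the same limit. Finally, $(u,u)\in\mathcal S$. $\square$

Every $p\in Z$ satisfies the assumption of Theorem 1. Taking $A_1=A_2$ therefore gives the Euclidean case of [7, Theorem 2].

**Corollary 1.** *Let $\mathcal M$ be a Euclidean space, let $A_1=A_2=A$, and suppose that VIP (1) is solvable. Then the sequences $\{x_n\}$ and $\{z_n\}$ of Algorithm 1 converge to the same solution of (1).*

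### 3.2. The Original Algorithm in Hyperbolic Space

On a curved manifold, the inclusion $C\subset H$ can fail. We use this to make Algorithm 1 stationary at a pair that does not solve (2).

**Theorem 2.** *Let $\mathcal M$ have constant negative curvature and dimension $m\ge2$, and take $\mu_k=\mu_{k,0}=1$ for $k=1,2$. There exist a compact convex set $C$, smooth vector fields $A_1,A_2$ satisfying (H1)–(H3), and $x_0\in C$ with the following property. For all $\lambda_1,\lambda_2\in(0,1)$, Algorithm 1 has constant step sizes and satisfies (C1)–(C3), but $(x_n,z_n)$ is a constant pair outside $\mathcal S$.*

**Proof.** Multiplying the metric by a constant changes neither the algorithm nor the conditions, so we may take the curvature to be $-1$. We use the model

$$
\mathcal M=\{X\in\mathbf R^{m+1}:X_0^2-X_1^2-\dots-X_m^2=1,\ X_0>0\}.
$$

*Step 1. The set.* Put

$$
\gamma(t)=(\cosh t,\sinh t,0,\dots,0),\qquad C=\gamma([0,20]),\qquad p=\gamma(0).
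$$

Along $\gamma$, write $(\xi,\eta)$ for the tangent vector $\xi\gamma'+\eta\,\partial/\partial X_2$. These components are orthonormal and are preserved by parallel transport along $\gamma$.

We have $\cosh d(X,\gamma(t))=X_0\cosh t-X_1\sinh t$, which is least when $\tanh t=X_1/X_0$. Hence the point $\gamma(t)$ of the whole geodesic nearest to $\exp_p(\xi,\eta)$ is given by

$$
\tanh t=\frac{\xi}{\rho}\tanh\rho,\qquad\rho=\sqrt{\xi^2+\eta^2}>0. \tag{7}
$$

Let $q=\gamma(s)$ be this point for $(\xi,\eta)=(12,3)$. Then

$$
\tanh s=\frac4{\sqrt{17}}\tanh\sqrt{153}<\frac{40}{41}=\tanh(\log9).
$$

Thus $0<s<\log9<5/2$, and $q=P_C(\exp_p(12,3))$.

*Step 2. The fields.* Consider the Busemann functions

$$
h_\pm=\log(X_0\pm X_1),\qquad h=\log\left(X_0-\tfrac45X_1-\tfrac35X_2\right).
$$

Each has the form $f=\log\ell$ for a null linear form $\ell$. On $\mathcal M$, such a form satisfies $\|\nabla\ell\|=\ell$ and $\operatorname{Hess}\ell=\ell\langle\cdot,\cdot\rangle$. Consequently,

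$$
\|\nabla f\|=1,\qquad\operatorname{Hess}f=\langle\cdot,\cdot\rangle-df\otimes df. \tag{8}
$$

Along $\gamma$, with $\varphi(t)=\cosh t-\frac45\sinh t$, we have

$$
\nabla h_\pm=(\pm1,0),\qquad-\nabla h=\left(-\frac{\varphi'}{\varphi},\frac3{5\varphi}\right).
$$

In particular, $-\nabla h(p)=(\frac45,\frac35)$. The function $\varphi$ is strictly convex and $\varphi(0)=\varphi(\log9)=1$, so $\varphi(s)<1$. Hence $h(q)<0=h(p)$, and the unit vector $(\alpha,\beta)=-\nabla h(q)$ has $\beta>\frac35$ and $|\alpha|<\frac45$.

For $\tau\in[0,5]$, put $w_\tau=\exp_p(8+\tau\alpha,\tau\beta)$. These points lie in the totally geodesic plane where $X_j=0$ for $j\ge3$. We follow the direction of $\exp_q^{-1}w_\tau$ as $\tau$ varies.

- At $\tau=0$, this vector equals $(8-s,0)$.
- For $\tau>0$, its second component is positive, because $X_2(w_\tau)>0$.
- At $\tau=5$, its first component is negative. Indeed, $(\xi,\eta)=(8+5\alpha,5\beta)$ satisfies $0<\xi/\eta<4$ and $\rho^2=89+80\alpha<153$. By (7), the strictly convex function $t\mapsto d^2(\gamma(t),w_5)$ has its minimum before $s$. Its derivative at $s$ is therefore positive, and Proposition 1(ii) gives the assertion.

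By continuity, we may fix $\tau\in(0,5)$ such that

$$
\exp_q^{-1}w_\tau\ \text{ is a positive multiple of }\ (12-s,3). \tag{9}
$$

Choose a smooth nondecreasing function $\psi$ equal to $\tau$ on $(-\infty,h(q)]$ and to $5$ on $[0,\infty)$. Define

$$
A_1=s\nabla h_+,\qquad A_2=8\nabla h_-+\psi(h)\nabla h.
$$

The covariant derivatives of these fields are

$$
s\operatorname{Hess}h_+\quad\text{and}\quad8\operatorname{Hess}h_-+\psi(h)\operatorname{Hess}h+\psi'(h)\,dh\otimes dh.
$$

By (8), they are positive semidefinite and bounded on $\mathcal M$. Integration along geodesics gives (H2) and (H3). Moreover,

$$
A_1\gamma(t)=(s,0),\qquad-A_2p=(12,3),\qquad-A_2q=(8+\tau\alpha,\tau\beta).
$$

The first component $\sigma(t)$ of $-A_2\gamma(t)$ satisfies $\sigma(t)\ge8-5=3>s$ for every $t$.

*Step 3. The iterates.* Take $x_0=p$. The first half-step gives $\tilde z_0=q$, $v=(12-s,3)$ and $z_0=P_H(w_\tau)$. By (9), every $u\in H$ satisfies $\langle\exp_q^{-1}w_\tau,\exp_q^{-1}u\rangle\le0$. Proposition 1(i) then yields

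$$
d^2(w_\tau,u)\ge d^2(w_\tau,q)+d^2(q,u).
$$

Thus $q$ is the unique nearest point, and $z_0=q$.

In the second half-step, $y_0=\exp_q(-s,0)=p$ and $v=0$. Hence $H=\mathcal M$ and $x_1=\exp_q(-s,0)=p$. Both half-steps have $y=z$, so $e=0$ and the step sizes remain $1$. By induction,

$$
x_n=y_n=p,\qquad z_n=\tilde z_n=q\qquad\forall n\ge0.
$$

In particular, (C3) holds.

*Step 4. The solutions.* For $t,t'\in[0,20]$, the pair $(\gamma(t),\gamma(t'))$ solves (2) exactly when

$$
(t-t'+s)(r-t)\ge0\quad\text{and}\quad(t'-t-\sigma(t))(r-t')\ge0\qquad\forall r\in[0,20].
$$

Equivalently, $t=\max\{0,t'-s\}$ and $t'=\min\{20,t+\sigma(t)\}$. The second equation gives $t'\ge3>s$, so $t=t'-s$. Then $t+\sigma(t)>t'$, which forces $t'=20$. Conversely, $(t,t')=(20-s,20)$ satisfies both equations. Therefore

$$
\mathcal S=\{(\gamma(20-s),\gamma(20))\}.
$$

Thus (H1) holds and $(p,q)\notin\mathcal S$.

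Finally, let $u=\gamma(t)$ with $t\in\{20-s,20\}$. The numbers $R_{k,n}(u)$ do not depend on $n$, and

$$
\begin{aligned}
R_{2,n}(u)+R_{1,n}(u)&=(2-\lambda_1-\lambda_2)s^2+2\sigma(t)(t-s)-2st\\
&\ge6\left(t-\tfrac52\right)-5t=t-15>0.
\end{aligned}
$$

Hence (C1) and (C2) hold for every $n\ge0$. $\square$

Theorems 1 and 2 together settle the case of constant curvature.

**Corollary 2.** *On a Hadamard manifold of constant curvature and dimension at least two, Statement A is true if and only if the curvature is zero.*

**Remark 1.** Formulas (20) and (21) of [7] infer $C\subset H$ from $y=P_C(\exp_x(-\mu Ax))$. This identifies $\exp_y^{-1}\exp_x(-\mu Ax)$ with $v$, which is valid in Euclidean space but not in general. In the example, $v=(12-s,3)$, so $H$ omits every point of $C$ beyond $q$.

The example also has $q=P_C(\exp_p(-A_2p))$ and $p=P_C(\exp_q(-A_1q))$. Hence these fixed point equations are not equivalent to (2), contrary to [7, Lemma 8]. We make no claim about the different problem obtained by replacing (2) with those equations.

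### 3.3. The Modified Parallel Algorithm

We now impose the inclusion $C\subset H$ and perform the second projection in $T_y\mathcal M$. Keep the formulas for $v$ and $H$ in (3), and replace its other two lines by

$$
\begin{cases}
\text{choose }y\in C\text{ such that }\langle v,\exp_y^{-1}u\rangle\le0\quad\forall u\in C,\\
z=\exp_y\big(P_K(\exp_y^{-1}x-\mu Ay)\big),\qquad K=\exp_y^{-1}H.
\end{cases}\tag{10}
$$

The first line is implicit, because $v$ depends on $y$. In Euclidean space, (10) and (3) coincide.

---

**Algorithm 2:** The modified algorithm.

Run Algorithm 1 with (10) in place of (3) and with the same step size rule (4).

---

Lemma 2 uses only (4) and (H3), so it remains valid.

**Lemma 3.** *A point $y$ as in (10) exists. For every such $y$ and every $u\in C$,*

$$
d(y,u)\le d(x,u)+\mu\|Ax\|,\qquad d(y,z)\le\mu Ld(x,y). \tag{11}
$$

*If $u$ solves VIP (1), then also*

$$
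d(y,u)\le d(x,u)+\mu\|P_{y,x}Ax-P_{y,u}Au\|. \tag{12}
$$

**Proof.** Put $\nu=\exp_y^{-1}u$. If $\langle v,\nu\rangle\le0$, Proposition 1(i) gives

$$
\|\nu\|^2\le\langle\nu-v,\nu\rangle\le d(x,u)\|\nu\|+\mu\langle P_{y,x}Ax,\nu\rangle .
$$

This proves the first bound in (11). It also proves (12), because $\langle P_{y,u}Au,\nu\rangle\le0$ when $u$ solves (1). The second bound in (11) follows from $P_K(v)=0$, the nonexpansiveness of $P_K$, and (H3).

For existence, fix $u\in C$ and $r>d(x,u)+\mu\|Ax\|$. Apply Proposition 2 to the field $y\mapsto-v$ on $D=\{w\in C:d(w,u)\le r\}$. By the computation above, the resulting solution $y$ satisfies $d(y,u)<r$. Every geodesic from $y$ to a point of $C$ therefore has an initial segment in $D$. Hence the variational inequality extends from $D$ to $C$. $\square$

**Theorem 3.** *Let $\mathcal M$ be any Hadamard manifold. Suppose that Algorithm 2 satisfies (C1) and (C3), and that $\mu_k=\bar\mu_k$ for $k=1,2$. If $\{x_n\}$ has a cluster point, then $\{(x_n,z_n)\}$ converges to a solution $(p,p)$ of SVI (2).*

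The identification $\mu_k=\bar\mu_k$ is also made in the proof in [7]. When $C$ is bounded, a cluster point exists by (C3), since $y_n\in C$.

**Proof.** Let $p$ be a cluster point of $\{x_n\}$. By (11) and (C3), there is a subsequence along which $x_n,y_n\to p$ and $\tilde z_n,z_n\to q$, where $p,q\in C$. Passing to the limit in the first line of (10) for both half-steps gives $(p,q)\in\mathcal S$.

Take $u=p$ in the second line of (2). This gives $\mu_2\langle A_2p,\exp_p^{-1}q\rangle\le-d^2(p,q)$. The limit of (C1) along the subsequence now yields

$$
0\le(2-\lambda_1-\lambda_2)d^2(p,q)+2\mu_2\langle A_2p,\exp_p^{-1}q\rangle\le-(\lambda_1+\lambda_2)d^2(p,q).
$$

Hence $q=p\in Z$.

Fix $0<\varepsilon<1-\max\{\lambda_1,\lambda_2\}$. By Proposition 1(ii), there is a ball $B$ centered at $p$ on which $\operatorname{Hess}d^2(\cdot,p)\le2(1+\varepsilon)\langle\cdot,\cdot\rangle$.

There is also $r>0$ such that every half-step with $d(x,p)<r$ has $y,z\in B$. Indeed, the step sizes are bounded, so (11) confines $y$ to a fixed compact set when $d(x,p)\le1$. On that set, the right side of (12) with $u=p$ tends uniformly to zero as $x\to p$. The second bound in (11) then controls $z$.

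Consider such a half-step, with $n$ so large that $1-\theta\ge\varepsilon$. Let $\xi,\zeta,\nu$ be the images of $x,z,p$ under $\exp_y^{-1}$. Monotonicity and $p\in Z$ give $\langle Ay,\nu\rangle\le0$. Apply Lemma 1 in $T_y\mathcal M$, with $(\xi,0,\nu)$ in place of $(x,y,u)$ and with $g=\mu P_{y,x}Ax$, $g'=\mu Ay$. Together with Lemma 2, it gives

$$
\|\xi-\nu\|^2-\|\zeta-\nu\|^2\ge a^2+b^2-\mu e\ge\varepsilon b^2 .
$$

The geodesic from $y$ to $z$ lies in $B$. Taylor's formula along it and Proposition 1(i) therefore give

$$
d^2(z,p)\le\|\zeta-\nu\|^2+\varepsilon b^2\le\|\xi-\nu\|^2\le d^2(x,p).
$$

Thus, for large $n$, the inequality $d(x_n,p)<r$ implies

$$
d(x_{n+1},p)\le d(z_n,p)\le d(x_n,p).
$$

Since $p$ is a cluster point of $\{x_n\}$, both sequences converge to $p$. $\square$
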